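# On Sign Consistency of Lasso from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent Gaussian samples, the Lasso selects the $s$ true predictors among $p$ from order $s\log p$ observations under the irrepresentable condition. For observations taken along one trajectory of a time series, existing guarantees are at least quadratic in $s$. This paper determines when the Lasso is sign consistent for stationary Gaussian time series with bounded spectral density, including autoregressions. The irrepresentable condition must be evaluated at an effective covariance matrix, which solves a fixed-point equation. With this correction, we obtain necessary and sufficient conditions in finite sample and an asymptotic threshold with the exact constant. For a stable linear network with degree $s$ and minimum edge weight $\beta_{\min}$, the worst-case trajectory length needed by the Lasso has order $\beta_{\min}^{-2}\log p+s/\beta_{\min}$. For Toeplitz designs with independent noise, order $s\log p$ observations suffice for every fixed sign pattern, even when the filter is much longer than the sample.

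**Keywords:** Lasso, Sign consistency, Time series, Irrepresentable condition, System identification

## 1 Introduction

**Background and Problem Statement.** The Lasso (Tibshirani, 1996) is *sign consistent* when it selects exactly the true predictors, with the correct signs. For independent samples this property is well understood. It is governed by the irrepresentable condition on the population covariance (Meinshausen and Bühlmann, 2006; Zhao and Yu, 2006). For Gaussian samples, Wainwright (2009) proved that the required sample size has order $s\log(p-s)$ and found the exact constant for uncorrelated predictors.

In system identification and network inference, the data instead form a single trajectory. Bento et al. (2010) proved that the Lasso recovers a stable linear network from a trajectory of length of order $s^2(s+\beta_{\min}^{-2})\log p$. Fattahi et al. (2019) treated controlled systems, with a requirement of at least order $s^2\log p$. Basu and Michailidis (2015) reached order $s\log p$ for estimation and prediction, but those guarantees do not imply sign consistency.

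A similar gap exists for Toeplitz designs, whose predictors are lags of one input. Restricted isometry was proved with order $s^2\log p$ rows by Haupt et al. (2010) and with order $s\log^2s\log^2p$ rows by Krahmer et al. (2014). Rauhut (2009) proved noiseless recovery of vectors with random signs, with additional logarithmic factors. None of these results gives sign consistency at order $s\log p$.

This paper asks how long a trajectory the Lasso needs and what replaces Wainwright's threshold for dependent data. To our knowledge, even the correct power of $s$ has been unknown. The usual analysis conditions on the true predictors and treats the residual of each false predictor as independent noise. In a time series, that residual remains correlated with the true predictors at other times, and it can also depend on past regression errors.

**Main Results and Contribution.** First, we show that the optimality conditions of the Lasso concentrate around those of a deterministic problem with an *effective covariance* $\tilde\Sigma$ (Theorem 1). This matrix differs from the population covariance by $O(s/N)$, where $N$ is the trajectory length. The difference can decide whether selection succeeds.

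Second, we obtain the asymptotic threshold with its exact constant (Theorem 2), and necessary and sufficient conditions in finite sample (Theorem 3). The sparsity may grow polynomially with $p$.

Third, we treat arbitrarily many lags, for which the spectral density of the predictors has no uniform bound. With summable covariances and noise independent of the predictors, the ordinary irrepresentable condition suffices at order $s\log p$ (Theorem 4).

Finally, we prove that the worst-case trajectory length for network recovery by the Lasso has order

$$
\frac{\log p}{\beta_{\min}^2}+\frac{s}{\beta_{\min}}
$$

(Theorem 5). For edge weights of order $s^{-1/2}$, this is $s\log p+s^{3/2}$. Thus the quadratic bounds are not tight, and the linear scaling of the independent case is false in general.

We use the primal–dual construction of Wainwright (2009). The fixed-point equation is of the type introduced by Marchenko and Pastur (1967). We derive it by integration by parts and the Poincaré inequality, a standard method in random matrix theory (Hachem et al., 2008). Mikusheva and Sølvsten (2023) identified a bias of order $s/N$ in least squares with feedback and many autocorrelated regressors, and the same mechanism drives our network lower bound. Expanding a dual certificate in a Neumann series and bounding its moments goes back to Candès et al. (2006), who treated randomly sampled Fourier rows.

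**Notation.** We write $|v|$ for the Euclidean norm. For a matrix, $\|B\|$, $\|B\|_F$, and $\|B\|_\infty$ are the operator norm, the Frobenius norm, and the maximum absolute row sum, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Unless stated otherwise, $C$ and $c$ are positive constants depending only on the constant $M\ge1$ in the assumptions. For a failure probability $\delta\in(0,1/2]$, let $q=\log(p/\delta)$.

**Outline.** Section 2 describes the model. Section 3 states the general results, and Section 4 applies them to networks and filters. Section 5 concludes. The proofs are in Appendix A.

## 2 Background

### 2.1 Regression Along a Trajectory

Let $\xi_t=(X_{t0},X_{t1},\dots,X_{tp})^\top$, $t\in\mathbb Z$, be a centered stationary Gaussian process. Put $\Gamma(\tau)=\mathbb E\,\xi_t\xi_{t+\tau}^\top$ and $\Sigma=\Gamma(0)$. Coordinate $0$ is the standardized noise, and the remaining coordinates are the observed predictors. The response is

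$$
y_t=\sum_{j=1}^p\beta_jX_{tj}+\sigma X_{t0},\qquad t=1,\dots,N,
$$

where $\Sigma_{00}=1$ and $\Sigma_{0j}=0$ for $j\ge1$. The noise may be correlated with predictors at other times, as it is in an autoregression.

Let $S$ be the support of $\beta$, with $1\le s=|S|<p$. Put $S^c=\{1,\dots,p\}\setminus S$ and $z=\operatorname{sign}(\beta_S)$. Let $X$ be the $N\times(p+1)$ matrix with columns $X_0,\dots,X_p$, and let $\hat\Sigma=X^\top X/N$. Each result uses one of two assumptions.

**Assumption 1 (Bounded spectrum).** We have $\Gamma(\tau)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\tau\omega}F(\omega)\,d\omega$ with $\|F(\omega)\|\le M$, and $\|\Sigma_{SS}^{-1}\|\le M$.

**Assumption 2 (Summable covariances).** The noise process is independent of the predictor process, and $\|\Sigma_{SS}^{-1}\|_\infty\le M$. In addition,

$$
\max_{0\le i,j\le p}\sum_{\tau\in\mathbb Z}|\Gamma_{ij}(\tau)|\le M,
\qquad
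\max_{1\le i\le p}\sup_{\tau\in\mathbb Z}\sum_{k\in S}|\Gamma_{ik}(\tau)|\le M.
$$

### 2.2 Sign Consistency and the Irrepresentable Condition

For $\lambda>0$, the Lasso minimizes

$$
\frac1{2N}\Big|y-\sum_{j=1}^pb_jX_j\Big|^2+\lambda\|b\|_1.
$$

We say that it *succeeds* if its minimizer is unique and has the same signs as $\beta$. Throughout, let

$$
\nu=s+\sigma^2/\lambda^2.
$$

**Definition 1 (Certificate and margin).** Let $G$ be a $(p+1)\times(p+1)$ matrix with $G_{SS}$ invertible. Let $\theta(G)$ be the vector supported on $\{0\}\cup S$ that satisfies $\theta_0(G)=\sigma/\lambda$ and $(G\theta(G))_S=z$. The *certificate* is $Z(G)=G\theta(G)$, and the *margin* is

$$
\Delta(G)=\min\Big\{1-\max_{j\in S^c}|Z_j(G)|,\ \ \min_{i\in S}z_i\big(\beta_i/\lambda-\theta_i(G)\big)\Big\}.
$$

We write $\hat\theta,\hat Z$ when $G=\hat\Sigma$, and $\theta,Z$ when $G=\Sigma$.

Suppose that $\hat\Sigma_{SS}$ is invertible. By the optimality conditions on $S$, a minimizer with the correct signs must satisfy $b_S=\beta_S-\lambda\hat\theta_S$. Its residual is $\lambda X\hat\theta$, so the remaining optimality conditions are $|\hat Z_j|\le1$ on $S^c$. Strict inequalities give uniqueness (Wainwright, 2009). Hence

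$$
\Delta(\hat\Sigma)>0\ \Rightarrow\ \text{success},\qquad
\Delta(\hat\Sigma)<0\ \Rightarrow\ \text{failure}.\tag{1}
$$

In the population, $\theta_S=\Sigma_{SS}^{-1}z$ and $Z_{S^c}=\Sigma_{S^cS}\Sigma_{SS}^{-1}z$. Thus $\Delta(\Sigma)\ge\gamma$ combines a minimum signal condition with the *irrepresentable condition*

$$
\|\Sigma_{S^cS}\Sigma_{SS}^{-1}z\|_\infty\le1-\gamma.\tag{2}
$$

## 3 Theoretical Results

### 3.1 Effective Covariance

For an $N\times N$ matrix $Q$ and an $s\times s$ matrix $B$, define the linear maps

$$
\mathcal G(Q)=\frac1N\mathbb E[X^\top QX],\qquad
\mathcal T(B)=\frac1N\mathbb E[X_SBX_S^\top].
$$

When the argument is random, it is held fixed in these expectations. Let $\ell(\tau)=\operatorname{tr}(\Sigma_{SS}^{-1}\Gamma_{SS}(\tau))$, the total autocorrelation of the true predictors at lag $\tau$.

**Proposition 1.** *Let Assumption 1 hold and $N\ge8M^4s$. There is a unique symmetric matrix $D$ with $I/2\preceq D\preceq I$ and*

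$$
D=\Big(I+\mathcal T\big([\mathcal G(D)_{SS}]^{-1}\big)\Big)^{-1}.\tag{3}
$$

*The effective covariance $\tilde\Sigma=\mathcal G(D)$ has the following properties.*

*(a) $\|\tilde\Sigma-\Sigma\|\le Cs/N$ and $|\Delta(\tilde\Sigma)-\Delta(\Sigma)|\le Cs\sqrt\nu/N$.*

*(b) In operator norm,*

$$
\tilde\Sigma=\Sigma-\frac1N\sum_{|\tau|<N}\Big(1-\frac{|\tau|}N\Big)\ell(\tau)\Gamma(\tau)+O(s^2/N^2).
$$

*(c) If $\ell(\tau)=0$ for all $\tau\ne0$, then $\tilde\Sigma=(1-s/N)\Sigma$.*

Write $\tilde\theta=\theta(\tilde\Sigma)$ and $\tilde Z=Z(\tilde\Sigma)$. For independent samples, part (c) gives $\tilde Z_{S^c}=Z_{S^c}$, so the irrepresentable condition needs no correction. Part (b) shows how lagged covariances enter otherwise.

To describe the fluctuations of the certificate, define the vectors in $\mathbb R^N$

$$
W=X\theta,\qquad U_j=X_j-X_S\Sigma_{SS}^{-1}\Sigma_{Sj},\quad j\in S^c.
$$

**Theorem 1.** *Let Assumption 1 hold and $N\ge C(s+q)$. With probability at least $1-\delta$, the matrix $\hat\Sigma_{SS}$ is invertible and*

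$$
\max_{j\in S^c}\Big|\hat Z_j-\tilde Z_j-\frac{U_j^\top W}N\Big|\le C\sqrt{\frac{\nu q}N}\sqrt{\frac{s+q}N},\tag{4}
$$

$$
\max_{j\in S^c}\frac{|U_j^\top W|}N+\|\hat\theta-\tilde\theta\|_\infty\le C\sqrt{\frac{\nu q}N}.\tag{5}
$$

### 3.2 Consistency of Lasso

**Asymptotic Results.** With $g_j$ independent standard normal variables, let

$$
V_j=\frac1N\operatorname{tr}\big(\operatorname{Cov}(U_j)\operatorname{Cov}(W)\big),\qquad
T=\mathbb E\max_{j\in S^c}\Big|\tilde Z_j+\sqrt{V_j/N}\,g_j\Big|.
$$

**Theorem 2 (Sharp threshold).** *Consider a sequence of models satisfying Assumption 1 with fixed $M$. Suppose that $p\to\infty$, $\nu\to\infty$, and $\nu\log p=O(N)$. Then*

$$
\max_{j\in S^c}|\hat Z_j|-T\longrightarrow0\quad\text{in probability}.
$$

*(a) If $\liminf T>1$, the probability of success tends to $0$.*

*(b) If $\limsup T<1$ and $\min_{i\in S}z_i(\beta_i/\lambda-\tilde\theta_i)>C\sqrt{\nu\log p/N}$, the probability of success tends to $1$.*

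**Example 1.** Let the predictors be independent AR(1) processes with unit variance and fixed coefficient $\phi\in(-1,1)$. Let the noise be white and independent of them, and let $p\ge2s$. Then $\tilde\Sigma$ is diagonal, so $\tilde Z_{S^c}=0$. When $\min_{i\in S}|\beta_i|/\lambda$ is large enough, the threshold is

$$
N\sim2\Big(s\,\frac{1+\phi^2}{1-\phi^2}+\frac{\sigma^2}{\lambda^2}\Big)\log(p-s).
$$

At $\phi=0$, this is the threshold of Wainwright (2009).

**Finite Sample Results.** The next theorem decides the outcome whenever the effective margin lies outside a window of width of order $\sqrt{\nu q/N}$.

**Theorem 3.** *Let Assumption 1 hold and $N\ge C(s+q)$.*

*(a) If $\Delta(\tilde\Sigma)>C\sqrt{\nu q/N}$, the Lasso succeeds with probability at least $1-\delta$.*

*(b) If $\Delta(\tilde\Sigma)<-C\sqrt{\nu q/N}$, it fails with probability at least $1-\delta$.*

*(c) If $\Delta(\Sigma)\ge\gamma>0$, it succeeds with probability at least $1-\delta$ whenever*

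$$
N\ge C\Big(\frac{\nu q}{\gamma^2}+\frac{s\sqrt\nu}{\gamma}\Big).
$$

Assumption 1 covers stable autoregressions of fixed order. If the predictors are $p$ lags of one white input, however, then $\|F(\omega)\|=p$. The following result covers that case.

**Theorem 4.** *Let Assumption 2 hold and $N\ge Csq$. With probability at least $1-\delta$, the matrix $\hat\Sigma_{SS}$ is invertible and*

$$
|\Delta(\hat\Sigma)-\Delta(\Sigma)|\le C\sqrt{\nu q/N}.
$$

*In particular, if $\Delta(\Sigma)\ge\gamma>0$ and $N\ge C\gamma^{-2}\nu q$, the Lasso succeeds with probability at least $1-\delta$.*

Example 1 satisfies Assumption 2, so the order $\nu\log p$ cannot be improved over this class.

## 4 Applications

### 4.1 Learning Linear Networks

Consider the stationary system

$$
x_{t+1}=Ax_t+w_{t+1},\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_p),\qquad\|A\|\le\rho<1.
$$

A row $\beta^\top$ of $A$ is estimated by regressing the corresponding coordinate of $x_{t+1}$ on $x_t$. Let $\mathcal A$ be the class of systems in which this row has $s$ nonzero entries, each of magnitude at least $\beta_{\min}$, satisfies (2), and has $\|\Sigma_{SS}^{-1}z\|_\infty\le\zeta$. Here $\gamma\in(0,1]$ and $\zeta\ge1$. The last condition always holds with $\zeta=\sqrt s$, because $\Sigma_{SS}\succeq I$.

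**Theorem 5.** *(a) Let $\lambda=\beta_{\min}/(\zeta+1)$. For every system in $\mathcal A$, the Lasso succeeds with probability at least $1-\delta$ if*

$$
N\ge C_\rho\Big(\frac{\zeta^2\log(p/\delta)}{\gamma^2\beta_{\min}^2}+\frac{\zeta s}{\gamma\beta_{\min}}\Big),
$$

*where $C_\rho$ depends only on $\rho$.*

*For the next two statements, let $\rho=1/2$, $\gamma=\zeta=1$, $s\ge2$, $p\ge2s+4$, and $\beta_{\min}\le1/(2\sqrt s)$. Their constants are absolute.*

*(b) If $N\le c\beta_{\min}^{-2}\log p$, every estimator misses the support with probability at least $1/2$ on some system in $\mathcal A$.*

*(c) If $\beta_{\min}\ge1/s$ and $Cs\le N\le cs/\beta_{\min}$, there is a system in $\mathcal A$ for which, with probability at least $0.9$, no $\lambda>0$ gives a Lasso minimizer with the correct signs.*

If $\beta_{\min}<1/s$, or if $\beta_{\min}$ is bounded below by a constant, then $s/\beta_{\min}=O(\beta_{\min}^{-2})$. Otherwise part (c) applies. Therefore the length beyond which the Lasso succeeds throughout this class has order $\beta_{\min}^{-2}\log p+s/\beta_{\min}$. Choosing $\lambda$ from the data cannot remove the second term. A union bound extends part (a) to all rows that satisfy its hypotheses.

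### 4.2 Learning Long Filters

Let $x_t$ be a multichannel stationary Gaussian input with

$$
\max_a\sum_{b,\tau}|\operatorname{Cov}(x_{0,a},x_{\tau,b})|\le M.
$$

Take any distinct channel–lag pairs as predictors, and let the noise be white and independent of the input. Both summability conditions in Assumption 2 then hold, regardless of the number or size of the lags.

For a scalar white input, the model is $y_t=\sum_{j=1}^p\beta_jx_{t-j}+\sigma X_{t0}$, and $\Sigma=I$. Choosing $\lambda=\beta_{\min}/2$ gives $\Delta(\Sigma)=1$. By Theorem 4, for every fixed support and sign pattern, the Lasso succeeds with probability at least $1-\delta$ from

$$
N\ge C\big(s+\sigma^2/\beta_{\min}^2\big)\log(p/\delta)
$$

consecutive outputs.

## 5 Conclusion

For Gaussian time series with bounded spectrum, sign consistency is determined by an effective covariance and a temporal variance. These quantities give the exact asymptotic threshold and the worst-case trajectory length for network recovery by the Lasso. Long filters with independent noise retain the order $s\log p$ of independent sampling.

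The results concern Gaussian processes in discrete time. They do not cover the continuous-time model also studied by Bento et al. (2010), or feedback with an unbounded number of lags. For long filters, we obtain the optimal order but not the exact constant.

## Appendix A Lemmas and Proofs

### A.1 Lemmas

The first lemma collects known Gaussian inequalities.

**Lemma A.1.** *Let $g$ be a standard Gaussian vector and $r\ge2$. The constants below are absolute.*

*(i) (Hanson–Wright; see Rudelson and Vershynin, 2013.) For every square matrix $K$,*

$$
\|g^\top Kg-\operatorname{tr}K\|_{L^r}\le C(\sqrt r\,\|K\|_F+r\|K\|).
$$

*(ii) (Pisier, 1986.) For locally Lipschitz integrable $f$,*

$$
\|f(g)-\mathbb Ef(g)\|_{L^r}\le C\sqrt r\,\big\||\nabla f(g)|\big\|_{L^r}.
$$

*(iii) (Chatterjee, 2005.) If two Gaussian vectors in $\mathbb R^n$ have equal means and their covariances differ entrywise by at most $a$, their expected maxima differ by at most $2\sqrt{a\log n}$.*

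Under Assumption 1, we can write $X=\mathcal Lg$ with $\mathcal L$ linear and $\|\mathcal Lg\|_F\le\sqrt M|g|$. All gradients below are taken with respect to $g$. The maps $\mathcal G$ and $\mathcal T$ preserve positive semidefiniteness, and the Cauchy–Schwarz inequality gives

$$
\|\mathcal G(Q)\|\le M\|Q\|,\qquad\|\mathcal T(B)\|\le\frac{Ms}N\|B\|.\tag{A.1}
$$

**Lemma A.2.** *Let Assumption 1 hold.*

*(i) If $N\ge8M^4s$, the right side of (3) defines a $1/2$-contraction $\Psi$ of $\mathcal D=\{Q=Q^\top:I/2\preceq Q\preceq I\}$ into itself.*

*(ii) If a deterministic matrix $O$ has $k$ orthonormal columns, then for $r\ge2$,*

$$
\big\|\,\|O^\top(\hat\Sigma-\Sigma)O\|\,\big\|_{L^r}\le C\Big(\sqrt{\frac{k+r}N}+\frac{k+r}N\Big).
$$

*Proof.* For $Q\in\mathcal D$, we have $\mathcal G(Q)_{SS}\succeq\Sigma_{SS}/2\succeq I/(2M)$. Thus

$$
0\preceq\mathcal T([\mathcal G(Q)_{SS}]^{-1})\preceq(2M^2s/N)I,
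$$

and $\Psi(Q)\in\mathcal D$. By (A.1) and the resolvent identity, $\Psi$ has Lipschitz constant at most $(Ms/N)(2M)^2M\le1/2$.

For a unit vector $v$, the covariance of $Xv$ is at most $MI_N$. Apply Lemma A.1(i), with moment order $k+r$, to $|Xv|^2$ on a $1/4$-net of the unit sphere in the range of $O$. Such a net exists with at most $9^k$ points, and the operator norm is at most twice the maximum over it. This proves (ii). ∎

We next introduce a cutoff. Let $\varphi$ equal $0$ on $[0,1/2]$, equal $1$ on $[3/4,\infty)$, and be linear in between. Put

$$
\chi=\varphi\Big(\sqrt{M\lambda_{\min}(\hat\Sigma_{SS})}\Big),\qquad R=\hat\Sigma_{SS}^{-1}.
$$

Products with $\chi$ are defined to be zero where $\chi=0$. The smallest singular value is a 1-Lipschitz function of a matrix. Hence, on the support of $\chi$,

$$
|\nabla\chi|\le C/\sqrt N,\qquad\|R\|\le4M,\qquad\|X_SR\|\le2\sqrt{MN}.\tag{A.2}
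$$

If $N\ge Cs$, Lemma A.2(ii) with $r=cN$ shows that

$$
\chi=1\text{ and }\nabla\chi=0\quad\text{with probability at least }1-e^{-cN}.\tag{A.3}
$$

**Lemma A.3.** *Let Assumption 1 hold and $N\ge Cs$. With $\bar R=\mathbb E[\chi R]$,*

$$
\big\|\,\|\chi\,\mathcal T(R-\bar R)\|\,\big\|_{L^2}\le C\sqrt s/N.
$$

*Proof.* For a fixed matrix $K$, the gradient of $\langle R,K\rangle$ with respect to $X_S$ is $-X_SR(K+K^\top)R/N$. By (A.2),

$$
|\nabla\langle\chi R,K\rangle|\le\frac{C\|K\|_F}{\sqrt N}\big(1+\sqrt s\,\mathbf 1_{\{\nabla\chi\ne0\}}\big).
$$

Lemma A.1(ii) and (A.3) give $\|\langle\chi R-\bar R,K\rangle\|_{L^2}\le C\|K\|_F/\sqrt N$.

The matrix $\mathcal T(B)$ is Toeplitz, with $(t,u)$ entry $\langle B,\Gamma_{SS}(u-t)\rangle/N$. Summing over its diagonals gives

$$
\big\|\,\|\mathcal T(\chi R-\bar R)\|\,\big\|_{L^2}\le\frac C{N^{3/2}}\sum_{|\tau|<N}\|\Gamma_{SS}(\tau)\|_F\le\frac{C\sqrt s}N.
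$$

The last step uses Cauchy–Schwarz and the Parseval bound $\sum_\tau\|\Gamma_{SS}(\tau)\|_F^2\le M^2s$. Finally,

$$
\chi\mathcal T(R-\bar R)=\mathcal T(\chi R-\bar R)+(1-\chi)\mathcal T(\bar R),
$$

and (A.3) bounds the second term. ∎

**Lemma A.4.** *Let Assumption 1 hold and $N\ge Cs$. Then*

$$
\big|\mathbb E[\chi\hat\theta]-\tilde\theta\big|+\big|\mathbb E[\chi\hat Z]-\tilde Z\big|\le C\sqrt{s\nu}/N.
$$

*Proof.* In this proof, allow any $z\in\mathbb R^S$ and any $\kappa\ge0$ in place of $\sigma/\lambda$ in Definition 1, with $\nu=|z|^2+\kappa^2$. Let $\Pi$ project onto the orthogonal complement of the columns of $X_S$. Then

$$
\hat\theta_S=Rz-\kappa RX_S^\top X_0/N,\qquad X\hat\theta=X_SRz+\kappa\Pi X_0.\tag{A.4}
$$

On the support of $\chi$, it follows that

$$
|\hat\theta|+|X\hat\theta|/\sqrt N\le C\sqrt\nu\,(1+|X_0|/\sqrt N).\tag{A.5}
$$

*Step 1: Integration by parts.* Put $Q=(I+\mathcal T(\bar R))^{-1}$, which belongs to $\mathcal D$. Fix a unit vector $w\in\mathbb R^{p+1}$ and let $a=QXw$. Then $\||a|\|_{L^4}\le C\sqrt N$.

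Let $X'=\mathcal Lg'$ be an independent copy of $X$, and let $d$ denote differentiation in the direction $g'$. Gaussian integration by parts gives

$$
\mathbb E\langle X,K\rangle=\mathbb E\langle X',dK\rangle,\qquad K=\chi a\hat\theta^\top/N.
$$

This is valid because $K$ is locally Lipschitz, and $K$ and its derivative grow polynomially. Differentiating $(\hat\Sigma\hat\theta)_S=z$ gives

$$
d\hat\theta_S=-R\big(X_S'^\top X\hat\theta+X_S^\top X'\hat\theta\big)/N.
$$

Substituting, we obtain

$$
\begin{aligned}
\frac1N\mathbb E\big[\chi a^\top(I+\mathcal T(R))X\hat\theta\big]
={}&w^\top\mathcal G(Q)\,\mathbb E[\chi\hat\theta]
-\frac1{N^2}\mathbb E\big[\chi a^\top X_S'RX_S^\top X'\hat\theta\big]\\
&+\frac1N\mathbb E\big[(d\chi)\,a^\top X'\hat\theta\big].
\end{aligned}\tag{A.6}
$$

*Step 2: The error terms.* Conditionally on $g$, the variables $d\chi$ and $a^\top X'\hat\theta$ have standard deviations at most $C/\sqrt N$ and $\sqrt M|a||\hat\theta|$. Thus the last term of (A.6) is $O(\sqrt\nu/N)$.

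For the middle term, let $\mathbb E'$ average over $g'$. We have

$$
\mathbb E'\big[a^\top X_S'RX_S^\top X'\hat\theta\big]=\langle X_SR,L\rangle,\qquad
L_{ti}=\sum_{u=1}^Na_u\big(\Gamma(t-u)\hat\theta\big)_i.
$$

The array $L$ is a restriction of the convolution of $a$ with the vector sequence $\Gamma(\cdot)\hat\theta$. The Fourier transform of that sequence has norm at most $M|\hat\theta|$. Parseval's identity therefore gives $\|L\|_F\le M|a||\hat\theta|$. Since $\|X_SR\|_F\le C\sqrt{sN}$, the middle term is $O(\sqrt{s\nu}/N)$.

By Lemma A.3, (A.5), and Hölder's inequality, replacing $R$ with $\bar R$ on the left of (A.6) also costs $O(\sqrt{s\nu}/N)$. After this replacement, the left side equals $w^\top\mathbb E[\chi\hat Z]$, by the choice of $Q$. Since $w$ is arbitrary,

$$
\big|\mathbb E[\chi\hat Z]-\mathcal G(Q)\mathbb E[\chi\hat\theta]\big|\le C\sqrt{s\nu}/N.\tag{A.7}
$$

*Step 3: Identifying $Q$.* The matrix $Q$ does not depend on $z$ or $\kappa$. Apply (A.7) with $\kappa=0$ and $|z|=1$, so that $\hat Z_S=z$ and $\hat\theta_S=Rz$. Since $1-\mathbb E\chi\le C/N$,

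$$
\|I-\mathcal G(Q)_{SS}\bar R\|\le C\sqrt s/N.
$$

It follows that $\|\bar R-[\mathcal G(Q)_{SS}]^{-1}\|\le C\sqrt s/N$, and hence $\|Q-\Psi(Q)\|\le C\sqrt s/N$. The contraction property gives $\|Q-D\|\le C\sqrt s/N$. Thus (A.7) remains true with $\tilde\Sigma$ in place of $\mathcal G(Q)$.

Return to the original $z$ and $\kappa$. The vector $v=\mathbb E[\chi(\hat\theta-\tilde\theta)]$ is supported on $S$. The $S$ coordinates of (A.7) give $|\tilde\Sigma_{SS}v_S|\le C\sqrt{s\nu}/N$. Since $\tilde\Sigma_{SS}\succeq I/(2M)$ and $|\tilde\theta|\le C\sqrt\nu$, this proves the first bound. Substitution into (A.7) proves the second. ∎

The last lemma uses Assumption 2. Let $Y_i$, $i\in S$, be the columns of $X_S\Sigma_{SS}^{-1}$, and let $Y_j=U_j$ for $j\in S^c$. Define

$$
H_{ak}=\frac1N\big(Y_a^\top X_k-\mathbb E\,Y_a^\top X_k\big),\qquad1\le a\le p,\quad k\in S.
$$

**Lemma A.5.** *Let Assumption 2 hold. Consider finitely many disjoint directed paths with $K$ edges in total, where $Ks\le N$. Fix a label in $\{1,\dots,p\}$ for each initial vertex. Summing over all labels in $S$ of the other vertices,*

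$$
\sum_{\text{labels}}\Big|\mathbb E\prod_{\text{edges }a\to k}H_{ak}\Big|\le(CKs/N)^{K/2}.
$$

*Proof.* Each $Y_a$ is a linear combination of predictors whose coefficients have $\ell_1$ norm at most $1+M^2$. The summability bounds of Assumption 2 therefore extend, with constant $C$, to covariances involving the $Y_a$. We claim that, for $r\ge2$ and all other indices fixed, the joint cumulants satisfy

$$
\sum_{k_r\in S}\big|\operatorname{cum}(H_{a_1k_1},\dots,H_{a_rk_r})\big|\le C^r(r-1)!\,N^{1-r}.\tag{A.8}
$$

Expand each $H$ as an average over time. By Wick's formula, the cumulant of $r$ products of two Gaussian variables is a sum over $2^{r-1}(r-1)!$ pairings. Each pairing joins the $r$ products in one cycle. The index $k_r$ occurs in exactly one covariance factor, whose absolute sum over $k_r$ is at most $C$. The other $r-1$ factors join the time indices in a path, so their absolute sum over times is at most $NC^{r-1}$. This proves (A.8).

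Order the edges so that each comes after its predecessors on its path. Expand the moment into products of cumulants. Only partitions without singletons contribute. For a fixed partition, sum over the labels at the heads of the edges in reverse order.

When an edge is reached, all blocks whose last edge comes later have already been summed out. If the current edge is last in its block, its head occurs exactly once in that block and in no other remaining block, so (A.8) applies. Otherwise no remaining factor depends on its head, and the sum contributes $s$. A block of size $r$ thus contributes at most $C^r(r-1)!(s/N)^{r-1}$.

The factor $(r-1)!$ counts cyclic orders of a block. The number of permutations of $K$ elements with $m$ cycles is at most $\binom KmK^{K-m}$, since the cycle maxima and the images of all other elements determine the permutation. Here $m\le K/2$, so the total is at most

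$$
C^K\sum_{m\le K/2}\binom Km(Ks/N)^{K-m}\le(2C)^K(Ks/N)^{K/2}.\qquad∎
$$

### A.2 Proofs

*Proof of Proposition 1.* Existence and uniqueness follow from Lemma A.2(i), whose proof also gives $\|D-I\|\le Cs/N$. By (A.1), $\|\tilde\Sigma-\Sigma\|\le Cs/N$. Moreover,

$$
\tilde\theta_S-\theta_S=-\tilde\Sigma_{SS}^{-1}\big((\tilde\Sigma-\Sigma)\theta\big)_S,\qquad|\theta|\le C\sqrt\nu.
$$

Hence $|\tilde\theta-\theta|+|\tilde Z-Z|\le Cs\sqrt\nu/N$, which proves (a).

Expanding (3) gives $D=I-\mathcal T(\Sigma_{SS}^{-1})+O(s^2/N^2)$. The matrix $\mathcal T(\Sigma_{SS}^{-1})$ has entries $\ell(u-t)/N$, and applying $\mathcal G$ proves (b). In (c), this matrix equals $(s/N)I$, so $D=(1-s/N)I$ solves (3). ∎

*Proof of Theorem 1.* Fix $j\in S^c$. Put

$$
h_0=X_S^\top W/N-z,\qquad h_j=X_S^\top U_j/N,\qquad f_j=h_j^\top Rh_0.
$$

Since $\hat\theta_S=\theta_S-Rh_0$ and $X_S^\top X\hat\theta/N=z$,

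$$
\hat Z_j=Z_j+U_j^\top X\hat\theta/N=Z_j+U_j^\top W/N-f_j.\tag{A.9}
$$

We have $\mathbb E\,U_j^\top W=0$. Multiply (A.9) by $\chi$ and take expectations. Lemma A.4 and (A.3) give

$$
\mathbb E[\chi f_j]=Z_j-\tilde Z_j+O(\sqrt{s\nu}/N).\tag{A.10}
$$

Let $\eta$ be the operator norm of $\hat\Sigma-\Sigma$ restricted to $S\cup\{0,j\}$. Write $U_j=Xu_j$, where $|u_j|\le C$ and $(\Sigma u_j)_S=0$. Then $|h_j|\le C\eta$ and $|h_0|\le C\sqrt\nu\,\eta$. For fixed vectors $a,b$ supported on $S\cup\{0,j\}$,

$$
|\nabla(a^\top\hat\Sigma b)|\le C(1+\eta)|a||b|/\sqrt N.
$$

Extending vectors indexed by $S$ by zero, we have

$$
df_j=u_j^\top(d\hat\Sigma)Rh_0+(Rh_j)^\top(d\hat\Sigma)(\theta-Rh_0),\qquad
d\hat\theta_S=-R\big((d\hat\Sigma)\hat\theta\big)_S.
$$

Together with (A.2), these formulas imply, for $i\in S$,

$$
|\nabla(\chi f_j)|\le C\sqrt{\nu/N}\,\eta(1+\eta)^2,\qquad
|\nabla(\chi\hat\theta_i)|\le C\sqrt{\nu/N}\,(1+\eta)^2.
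$$

Lemma A.2(ii) gives $\|\eta\|_{L^{12q}}\le C\sqrt{(s+q)/N}$. By Lemma A.1(ii),

$$
\|\chi f_j-\mathbb E\chi f_j\|_{L^{4q}}\le C\sqrt{\frac{\nu q}N}\sqrt{\frac{s+q}N},\qquad
\|\chi\hat\theta_i-\mathbb E\chi\hat\theta_i\|_{L^{4q}}\le C\sqrt{\frac{\nu q}N}.
$$

Lemma A.2(ii), applied to the span of $u_j$ and $\theta$, also gives $\|U_j^\top W/N\|_{L^{4q}}\le C\sqrt{\nu q/N}$.

Apply Markov's inequality and a union bound to these at most $2p$ variables, and intersect with $\{\chi=1\}$. Equations (A.9) and (A.10) and Lemma A.4 give (4) and (5). ∎

*Proof of Theorem 2.* Take $\delta=1/p$ in Theorem 1. The hypotheses give $(s+q)/N\to0$ and $\nu q/N=O(1)$, so the right side of (4) tends to zero. It remains to study $\max_j|\tilde Z_j+U_j^\top W/N|$.

*Step 1: Decoupling.* Write $W=Bh$, where $h$ is a standard Gaussian vector of dimension at most $N$, obtained linearly from $W$. Then $\|B\|^2\le C\nu$. Decompose $U_j=K_jh+U_j^\perp$, with the family $(U_j^\perp)$ independent of $h$. The joint covariance of all the $U_j$ has operator norm at most $C$. The matrix obtained by stacking the $K_j$ therefore has bounded norm and at most $N$ columns, so $\sum_j\|K_j\|_F^2\le CN$.

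Let $h'$ be a fresh copy of $h$, and put $U_j'=K_jh'+U_j^\perp$. The family $(U_j')$ has the law of $(U_j)$ and is independent of $W$. Since $\operatorname{tr}(K_j^\top B)=\mathbb E\,U_j^\top W=0$,

$$
\sum_j\mathbb E\Big(\frac{(U_j-U_j')^\top W}N\Big)^2\le\frac3{N^2}\sum_j\|K_j^\top B\|_F^2\le\frac{C\nu}N\longrightarrow0.
$$

We may therefore replace every $U_j$ by $U_j'$.

*Step 2: Comparison with independent variables.* Conditionally on $W$, the vector $(U_j'^\top W/N)_j$ is centered Gaussian. Its covariance $\Lambda$ satisfies $\|\Lambda\|\le C|W|^2/N^2$ and $\Lambda_{jj}=W^\top\operatorname{Cov}(U_j)W/N^2$. By Lemma A.1(i) and $\log p=o(N)$, with probability tending to one,

$$
\|\Lambda\|\le C\nu/N,\qquad\max_j|\Lambda_{jj}-V_j/N|=o(\nu/N).
$$

Condition on such a $W$ and fix $\varepsilon\in(0,1)$. Join distinct indices $j,k$ when $|\Lambda_{jk}|>\varepsilon\nu/N$. Since $\sum_k\Lambda_{jk}^2\le\|\Lambda\|^2$, this graph has degree at most $C\varepsilon^{-2}$. It has a proper coloring with $m=O(\varepsilon^{-2})$ colors.

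Within each color class, compare the maximum of $|\tilde Z_j+U_j'^\top W/N|$ with that of $|\tilde Z_j+\sqrt{V_j/N}g_j|$. Apply Lemma A.1(iii) to the variables and their negatives. For large $p$, the expected maxima differ by at most

$$
C\sqrt{\varepsilon\nu\log p/N}=O(\sqrt\varepsilon).
$$

By Lemma A.1(ii), each class maximum has standard deviation at most $C\sqrt{\nu/N}$. For either family, the overall maximum is thus within $C\sqrt{m\nu/N}=o(1)$ in $L^2$ of the largest expected class maximum. Letting $p\to\infty$ and then $\varepsilon\to0$ proves the convergence. Parts (a) and (b) follow from (1) and (5). ∎

*Proof of Theorem 3.* Equations (4) and (5) give $|\Delta(\hat\Sigma)-\Delta(\tilde\Sigma)|\le C\sqrt{\nu q/N}$ with probability at least $1-\delta$. Parts (a) and (b) follow from (1). Part (c) follows from (a) and Proposition 1(a). ∎

*Proof of Theorem 4.* We have $H_{SS}=\Sigma_{SS}^{-1}\hat\Sigma_{SS}-I$ and $\|\theta_S\|_\infty\le M$. The matrix $H_{SS}$ is similar to the symmetric matrix

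$$
E=\Sigma_{SS}^{-1/2}(\hat\Sigma_{SS}-\Sigma_{SS})\Sigma_{SS}^{-1/2}.
$$

The similarity has condition number at most $M$, because $\|\Sigma_{SS}\|$ and $\|\Sigma_{SS}^{-1}\|$ are at most $M$.

Let $k_0=\lceil8q\rceil$ and $\varepsilon=C_1\sqrt{sq/N}$, with $C_1$ sufficiently large. The sample size assumption ensures $\varepsilon\le1/2$ and $3k_0s\le N$. For $1\le k\le k_0$, choose an even $n$ with $k_0\le kn\le3k_0$. Lemma A.5, applied to $n$ paths of length $k$ starting from the label $a$, gives

$$
\mathbb E\big(H_{aS}H_{SS}^{k-1}\theta_S\big)^n\le M^n(Ckns/N)^{kn/2}\le e^{-k_0}\varepsilon^{kn}.
$$

For the even $K\in\{k_0,k_0+1\}$, the same lemma gives

$$
\mathbb EH_{ai}^K\le e^{-k_0}\varepsilon^K,\qquad
\mathbb E\operatorname{tr}E^K=\mathbb E\operatorname{tr}H_{SS}^K\le se^{-k_0}\varepsilon^K.
$$

Here we keep only some of the labelings in its sum. By Markov's inequality, outside an event of probability at most $(pk_0+ps+s)e^{-k_0}\le\delta/2$,

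$$
|H_{aS}H_{SS}^{k-1}\theta_S|\le\varepsilon^k,\qquad|H_{ai}|\le\varepsilon,\qquad\|E\|\le\varepsilon
$$

for all $1\le a\le p$, $i\in S$, and $k\le k_0$. In particular, $R$ exists and $\|R\|\le2M$.

Put $\Phi_a=H_{aS}(I+H_{SS})^{-1}\theta_S$. Expanding the inverse to $k_0$ terms gives

$$
|\Phi_a|\le\sum_{k=1}^{k_0}\varepsilon^k+(\varepsilon\sqrt s)(2M\varepsilon^{k_0})(M\sqrt s)\le C\varepsilon,
$$

because $2^{k_0}\ge s$. Since $Rz=(I+H_{SS})^{-1}\theta_S$, the algebraic identities (A.4) become

$$
\hat\theta_i=\theta_i-\Phi_i-\frac{\sigma(RX_S^\top X_0)_i}{\lambda N},\qquad
\hat Z_j=Z_j+\Phi_j+\frac{\sigma X_j^\top\Pi X_0}{\lambda N}
$$

for $i\in S$ and $j\in S^c$.

Every column of $X$ has covariance at most $MI_N$. By Lemma A.1(i), $\max_{j\ge1}|X_j|^2\le CN$ with probability at least $1-\delta/4$. Condition on predictors satisfying all these bounds. The last term in each of the two identities is then centered Gaussian with variance at most $C\sigma^2/(\lambda^2N)$. With conditional probability at least $1-\delta/4$, all these terms are at most $C\sqrt{\nu q/N}$ in absolute value. This proves the margin bound, and (1) gives the final statement. ∎

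*Proof of Theorem 5.* (a) For row $i$, the process $\xi_t=(w_{t+1,i},x_t^\top)^\top$ has spectral density bounded by $1+(1-\rho)^{-2}$, and $\Sigma\succeq I$. Thus Assumption 1 holds with $M$ depending only on $\rho$. The choice of $\lambda$ gives $\Delta(\Sigma)\ge\gamma$. Since $s\beta_{\min}^2\le\|A\|^2\le1$, we have $\nu\le5\zeta^2/\beta_{\min}^2$. Theorem 3(c) gives the result.

(b) Let only row $p$ of $A$ be nonzero, with entries $\beta_{\min}$ on $\{1,\dots,s-1\}\cup\{j\}$, where $s\le j<p$. These $p-s$ systems belong to $\mathcal A$ and have the same diagonal stationary covariance. The Kullback–Leibler divergence between any two laws of $(x_1,\dots,x_{N+1})$ is $N\beta_{\min}^2$. Fano's inequality bounds the average probability of finding the support by

$$
\frac{N\beta_{\min}^2+\log2}{\log(p-s)}\le\frac12.
$$

(c) Let $S=\{1,\dots,s\}$, $u=s^{-1/2}(1,\dots,1)^\top$, and $\alpha=\beta_{\min}\sqrt s\le1/2$. Set

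$$
A_{SS}=\tfrac12(I-uu^\top),\qquad A_{s+1,S}=\alpha u^\top,
$$

with all other entries zero. We estimate row $s+1$. We have $\|A\|=1/2$, $\Sigma_{S^cS}=0$, and $\Sigma_{SS}z=z$, so the system belongs to $\mathcal A$.

The vectors $f=X_Su$ and $e=X_0$ are independent standard Gaussian vectors, and $y=\alpha f+e$. Let $B$ be $X_S$ times a matrix whose columns form an orthonormal basis of $u^\perp$. The $s-1$ columns of $B$ are independent AR(1) paths with variance $4/3$ and lag-one covariance $2/3$. They are independent of $f$, $e$, and $y_0=x_{1,s+1}$.

Let $J$ be the shift defined by $(Jv)_t=v_{t-1}$ and $(Jv)_1=0$. The false predictor $s+1$ is

$$
X_{s+1}=J(\alpha f+e)+(y_0,0,\dots,0)^\top.
$$

For $N\ge Cs$, the net argument of Lemma A.2(ii) shows that, with probability at least $0.95$,

$$
I\preceq B^\top B/N\preceq2I,\qquad B^\top(J+J^\top)B/(2N)\succeq I/2.
$$

Let $P=I-B(B^\top B)^{-1}B^\top$. Since $\operatorname{tr}J=0$, on this event

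$$
h:=-\operatorname{tr}(PJ)=\operatorname{tr}\big((B^\top B)^{-1}B^\top JB\big)\ge(s-1)/4\ge s/8.
$$

Condition on $B$. By Chebyshev's inequality, with probability at least $0.95$, each of

$$
e^\top J^\top Pe+h,\qquad f^\top J^\top Pf+h,\qquad f^\top J^\top Pe,\qquad e^\top J^\top Pf,
$$

$$
f^\top Pe,\qquad f^\top Pf-(N-s+1),\qquad y_0(Pe)_1,\qquad y_0(Pf)_1
$$

is at most $C\sqrt N$ in absolute value. These events do not involve $\lambda$, and we work on their intersection.

Suppose that some $\lambda>0$ has a minimizer $b$ with the correct signs. Let $r$ be its residual. The equation $X_S^\top r=N\lambda z$ gives $B^\top r=0$ and $f^\top r=N\lambda\sqrt s$. Hence

$$
r=P(e+\kappa f),\qquad\kappa=\alpha-u^\top b_S<\alpha,\qquad N\lambda\sqrt s=f^\top Pe+\kappa f^\top Pf.
$$

Positivity of $\lambda$ implies $\kappa\ge-C/\sqrt N$, so $|\kappa|\le1/2$. The same equation gives

$$
\lambda\le2\beta_{\min}+C/\sqrt{Ns}\le3\beta_{\min},
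$$

where the last step uses $N\ge Cs$ and $\beta_{\min}\ge1/s$.

On the other hand, $X_{s+1}^\top r=-h(1+\alpha\kappa)+O(\sqrt N)$, and $1+\alpha\kappa\ge3/4$. The optimality condition $|X_{s+1}^\top r|\le N\lambda$ therefore requires

$$
3s/32-C\sqrt N\le3\beta_{\min}N.
$$

For a sufficiently small absolute $c$, this is impossible when $N\le cs/\beta_{\min}\le cs^2$. ∎
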